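# Plain Soundness Is Decidable for Depth-Bounded Multi-Case Data-Aware BPMN, and Makes Safety with Universal Guards Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-aware BPMN (DAB), unboundedly many cases query a read-only catalog and update a shared repository. We study soundness: however many cases are running, they can all finish and leave the repository clean. We call a DAB *plainly sound* if they can do so using only existential guards and single-tuple insertions and deletions, without reading archived data. For DABs with no other operations, this is generalised soundness. Given a DAB and a bound $d$, we compute a first-order sentence that characterises the catalogs over which the DAB is plainly sound and its data never contain a simple path with more than $d$ vertices. We also compute a cutoff on the number of cases that holds for all catalogs at once. The path bound is automatic for tree-like schemas. Over the characterised catalogs, safety is decidable even with joins, case identifiers, keys, bulk updates and universal guards. Soundness becomes undecidable if the path bound is dropped, or if completion may use universal guards, bulk updates, or one persistent tuple.

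## 1 Introduction

Models that combine a business process with a database can now be verified for every content of the read-only data and every number of cases. Calvanese, Ghilardi, Gianola, Montali and Rivkin [1] achieved this for a data-aware extension of BPMN, called DAB, by translating it into array-based systems [2]. They close with two challenges: properties beyond safety, and universal guards such as "no applicant is eligible". Universal guards have since been handled by monotonic abstraction [3,4], which may report spurious errors.

Beyond safety, the first property to ask of a process is soundness [5]. Its multi-case form, *generalised soundness*, requires that any number of concurrent cases can always finish properly. For workflow nets it is decidable [6] and PSPACE-complete [7], and it is undecidable with reset arcs [8]. Once cases have identities, decidability has been obtained by letting them share only anonymous resources [9], or by keeping their data apart [10]. For Petri nets with identifiers, soundness is undecidable in general, and some classes are sound by construction [11].

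The classical methods do not transfer to DABs. Reachability is already undecidable for nets whose tokens carry one fresh name [12]. The linear-algebraic approach of [6,7] needs sums of reachable states to be reachable, and unique identifiers and universal guards both destroy this property.

In this work, we address the two challenges together. We single out the *plain* operations of a DAB, which are those that additional tuples cannot disturb. We ask that the running cases can always be completed by plain operations, and we leave all other behaviour unrestricted. For data of bounded depth, we prove that this requirement is decidable, has a computable cutoff, and amounts to a computable integrity constraint on the catalog (Theorem 1). We then prove that it makes safety decidable in the presence of universal guards (Theorem 2). To our knowledge, this is the first decision procedure for generalised soundness of cases that exchange identifiers and join on them. We also show that each of our restrictions is needed, and that the problem is Ackermann-hard (Theorems 3 and 4).

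The proofs rest on a cancellation property. If a part of a reachable state can be completed alone, then completing it shows that the remainder is reachable. Soundness lets us complete the remainder instead, so the part is reachable too. A plainly sound process can therefore really discard data, in well-defined units, and this makes a refined monotonic abstraction exact.

The first half of that argument is classical for workflow nets [5,6], and completing runs are combined with coverability bounds in [8]. Jaber et al. [13] regain monotonicity under guards, for finite-state processes, through local moves of the surplus processes. We also use backward search over a well-quasi-order [14], restricted to bounded depth [15,16]. What we add is that the discardable units, which may span several cases and depend on the catalog, can be computed and certified along with soundness itself. All proofs are in the Appendix.

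## 2 Data-aware BPMN with Universal Guards

We recall the model of [1] at the level of rules, and extend its guards.

### 2.1 The Data Schema

Every type is either *finite*, with all its elements named by constants, or countably *infinite*, with finitely many constants. Every type has a constant $\mathtt{undef}$. The infinite types include a key type for each catalog relation and the type of case identifiers. These have no other constants.

Each catalog relation has a single-attribute primary key, and its other attributes are values or foreign keys. Foreign keys may form cycles. A *catalog* $C$ is a finite set of rows that satisfies the primary and foreign keys, with no primary key equal to $\mathtt{undef}$. An element is *available* in $C$ unless it is a non-constant element of a key type that is not the key of a row.

The schema also declares repository relations and case variables. The variable $\mathbf{self}$ holds the case identifier.

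**Definition 1.** A *fact* is a repository tuple or a *case fact*, which lists the values of the case variables of one case. A *snapshot* over $C$ is a finite multiset of facts built from available elements, in which no two case facts have the same identifier.

We write $+$, $\le$ and $|M|$ for multiset sum, inclusion and size.

**Querying the data.** Terms are built from variables and constants by applying catalog attributes, read as unary functions that preserve $\mathtt{undef}$. A *condition* is a Boolean combination of equalities between terms. As in [1], conditions express catalog atoms and their negations.

**Definition 2.** A *guard* has the form $R_1(\vec x_1)\land\dots\land R_j(\vec x_j)\land\gamma\land\upsilon$, where the $R_i$ are repository relations and $\gamma$ is a condition. Its optional *universal part* $\upsilon$ is a conjunction of formulae
$$\neg\exists\vec z\,\big(S_1(\vec z_1)\land\dots\land S_l(\vec z_l)\land\delta\big),$$
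where the $S_i$ are repository relations, $\delta$ is a condition, and each variable of $\vec z$ occurs in some $\vec z_i$.

Joins and uses of $\mathbf{self}$ are unrestricted.

### 2.2 Tasks, Events, and Their Effects

A *rule* consists of a guard and an effect. The effect assigns terms to case variables other than $\mathbf{self}$, and performs at most one of the following operations.

- **Insertion** adds one copy of a tuple.
- **Deletion** removes one copy of a tuple $R_i(\vec x_i)$ matched by the guard.
- **Keyed insertion** adds a tuple after removing all tuples that agree with it on a key. This is the set semantics of [1].
- **Conditional update** rewrites every tuple of a relation, using a case distinction by conditions.

A block-structured diagram compiles into finitely many rules, with the lifecycle of each block kept in a case variable of finite type [1]. A nonatomic task keeps its binding in case variables. One further rule, with no effect on the repository, removes the fact of a completed case. We identify a DAB with its schema and rules.

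Some tables, such as logs, are not meant to be emptied by the cases. We therefore allow any set of repository relations to be declared *archival*. Their tuples may expire at any time.

### 2.3 Execution Semantics

There are three kinds of *action*:

- executing a rule for a case, with the other free variables bound to available elements;
- *creating* a case in its initial state, with an identifier that does not occur in the current snapshot;
- letting one archival tuple *expire*.

An action $\alpha$ enabled at $M$ gives a *step* $M\to\alpha(M)$. Runs start from the empty snapshot $\emptyset$. Removing completed cases and reusing vanished identifiers changes the runs of [1] only by renaming and by forgetting those cases.

**Example 1.** We adapt the hiring process of [1] so that applicants are cases too. The catalog lists job categories. The repository contains $\mathit{Open}(\mathit{job},\mathit{category})$ and $\mathit{App}(\mathit{job},\mathit{applicant},\mathit{status})$, where statuses have a finite type.

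A job picks a category $c$ and inserts $\mathit{Open}(\mathbf{self},c)$ under the guard $\neg\exists j\,\mathit{Open}(j,c)$. It classifies its applications by a conditional update, and reports failure only if $\neg\exists a\,\mathit{App}(\mathbf{self},a,\mathtt{eligible})$. It ends normally or is cancelled by a boundary timer, and in both cases it deletes its $\mathit{Open}$ tuple.

An applicant reads a tuple $\mathit{Open}(j,c)$ and inserts one application for $j$. Later it deletes that application, whatever its status. Jobs and applicants may give up before inserting anything.

## 3 Parameterized Verification of Soundness and Safety

### 3.1 Verification Problems

**Definition 3.** A rule is *plain* if its guard has no universal part and mentions no archival relation, and its effect is neither a keyed insertion nor a conditional update. The *plain steps* are the executions of plain rules and the expiries. A snapshot *drains* if plain steps lead from it to $\emptyset$.

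**Definition 4.** A DAB is *sound* over $C$ if every reachable snapshot can reach $\emptyset$ without creating a case. It is *plainly sound* over $C$ if every reachable snapshot drains.

Soundness is the DAB counterpart of generalised soundness. If all rules are plain, the two notions coincide. Otherwise, plain soundness asks that some way of finishing, such as a cancellation handler, avoids the non-plain rules.

A *property* is the existential closure of a guard in which atoms, including those in the universal part, may also refer to case facts. It is *reachable* over $C$ if some reachable snapshot satisfies it. The properties of [1] are finite disjunctions of these.

### 3.2 Depth

**Definition 5.** The *graph* of a pair $(C,M)$ has as vertices the rows of $C$, the distinct facts of $M$, and the non-constant elements occurring in them. Each row or fact is adjacent to its elements. The *depth* of the pair is the largest number of vertices on a simple path. The depth of $C$ is that of $(C,\emptyset)$.

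Bounding it is boundedness in depth in the sense of [15]. It does not limit the size of the catalog, the number of cases, or the number of tuples that mention an identifier.

A syntactic condition, adapted from [2], guarantees a bound. Draw one edge for each attribute of infinite type, from its repository relation to that type. Do the same for the non-key attributes of each catalog relation, starting from its key type. Do the same for the case variables other than $\mathbf{self}$, starting from the type of case identifiers. The schema is *tree-like* if this multigraph is acyclic and has out-degree at most one.

**Proposition 1.** Over a tree-like schema with $t$ infinite types, every pair has depth at most $4t+1$.

Other schemas may have bounded depth because of how the process uses them.

**Example 2.** In Example 1, each connected component of a reachable graph contains at most one category. After removing it, each component contains at most one job identifier. After removing that too, each component has at most three vertices. So the depth is at most $15$. The DAB is plainly sound, because every case can delete its own tuple and end.

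### 3.3 Decidability Results

Fix a DAB and $d\ge1$. For $k\in\mathbb N\cup\{\infty\}$, let $\mathit{Reach}_k(C)$ be the set of snapshots reachable over $C$ with at most $k$ creations.

**Definition 6.** A catalog $C$ is *$k$-good* if, for every $M\in\mathit{Reach}_k(C)$, the snapshot $M$ drains and $(C,M)$ has depth at most $d$. It is *good* if it is $\infty$-good.

So $C$ is good exactly when the DAB is plainly sound and stays within depth $d$ over $C$. Sentences about catalogs use the catalog relations and the constants of the schema, and their quantifiers range over the whole typed domains.

**Theorem 1.** From a DAB and $d$, one can compute a number $K$ and a first-order sentence $\Phi$ such that, for every catalog $C$, the following are equivalent:

1. $C$ is good;
2. $C$ is $K$-good;
3. $C\models\Phi$.

The theorem applies to every DAB, since $\Phi$ checks the depth bound as well.

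**Theorem 2.** From a DAB, $d$ and a property $\varphi$, one can compute a first-order sentence $\Psi$ such that, for every good catalog $C$, the property $\varphi$ is reachable over $C$ if and only if $C\models\Psi$.

**Corollary 1.** Given also a first-order constraint $\Gamma$, one can decide:

1. whether all catalogs of depth at most $d$ that satisfy $\Gamma$ are good, and whether some of them is;
2. whether $\varphi$ is reachable over some good catalog that satisfies $\Gamma$.

For tree-like schemas, in particular, plain soundness over all catalogs satisfying $\Gamma$ is decidable. If moreover all rules are plain, soundness is decidable.

The idea is that every reachable snapshot over a good catalog splits into *teams* of bounded size, each of which can finish alone. Backward search may then discard data as long as it keeps whole teams.

**Example 3.** In Example 1, two jobs of the same category are never simultaneously between the insertion and the deletion of their $\mathit{Open}$ tuples. No universal invariant proves this. Such an invariant would still hold after erasing the first job's tuple, and a second job could then start. For the same reason, monotonic abstraction reports an error. A posted job without its tuple is not a sum of teams, so our search never considers that snapshot.

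### 3.4 Undecidability and Hardness Results

None of the restrictions can simply be dropped. The following DABs have no catalog and no archival relations.

**Theorem 3.** Soundness is undecidable in each of these settings.

1. All rules are plain, and there is no bound on the depth.
2. The schema is tree-like, and the rules are plain except for universal parts. Here reachability of a property is undecidable even for sound DABs.
3. All data other than $\mathbf{self}$ have finite types, $\mathbf{self}$ is unused, and the rules are plain except for conditional updates.
4. All rules are plain and the depth is at most $5$, but soundness is relaxed so that copies of one designated tuple may remain at the end.

**Theorem 4.** Soundness is Ackermann-hard for DABs whose rules are all plain and whose reachable snapshots have depth at most $15$.

## 4 Conclusion

For data of bounded depth, plain soundness of a multi-case DAB reduces to a computable number of cases and to a computable constraint on the catalog. Where it holds, safety with universal guards can be verified without spurious traces.

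The requirement has a cost. It forces the number of non-archival tuples to be at most linear in the number of running cases. The original hiring process of [1] does not meet it, since one case accumulates arbitrarily many applications and needs one of them to finish. Theorem 3(4) shows that reliance on shared persistent data cannot be allowed in general. We leave open whether reliance on data private to a case can. We have neither an upper complexity bound nor an implementation.

## A Preliminaries

In Appendices A–D, the DAB and $d$ are fixed. A pair or a catalog is *shallow* if its depth is at most $d$. A *renaming* is a type-preserving permutation of the elements that fixes the constants. Let $r$ be one plus the largest number of atoms $R_i(\vec x_i)$ in a guard.

**Lemma 1.** Each action $\alpha$ determines a set $L_\alpha$ of at most $r$ facts, present whenever $\alpha$ is enabled. It also determines a map $g_\alpha$ that sends each fact to at most one fact, extended additively to multisets. They satisfy the following.

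- **(S1)** If $\alpha$ is enabled at $A+B$ and $L_\alpha\le A$, then $\alpha$ is enabled at $A$, and $\alpha(A+B)=\alpha(A)+g_\alpha(B)$.
- **(S2)** If $\alpha$ is plain and enabled at $A$, and $A+B$ is a snapshot, then $\alpha$ is enabled at $A+B$, and $\alpha(A+B)=\alpha(A)+B$.
- **(S3)** Steps commute with renamings. If $C_0\subseteq C$ are catalogs and all elements of $M$ and $\alpha$ are available in $C_0$, then $\alpha$ behaves identically at $M$ over $C_0$ and over $C$.
- **(S4)** A step increases the size by at most one. A plain step decreases the size by at most one, and does not increase the number of case facts.

*Proof.* For a rule, $L_\alpha$ consists of the case fact and the matched tuples. For an expiry it is the expiring tuple, and for a creation it is empty. The map $g_\alpha$ erases the tuples overwritten by a keyed insertion, performs the rewriting of a conditional update, and is the identity otherwise.

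Universal parts and freshness remain true when facts are removed, which gives (S1). Plain actions use neither of them and have $g_\alpha=\mathrm{id}$, which gives (S2). The value of a term depends only on the rows reached by foreign keys from its argument, and universal parts range only over repository tuples. This gives (S3). Finally, (S4) is immediate. ∎

In particular, reachability and draining survive enlarging the catalog, with the same number of steps.

For a finite set $F$ of elements, write $(C,M)\sqsubseteq_F(C',M')$ if some renaming $\pi$ that fixes $F$ pointwise satisfies $\pi C\subseteq C'$ and $\pi M\le M'$. We omit $F$ when it is empty. Every pair below a shallow pair is shallow.

We use Ding's theorem [17]: for every $p$ and every well-quasi-order of labels, the finite vertex-labelled graphs with no simple path on $p$ vertices are well-quasi-ordered by induced-subgraph embeddings that do not decrease labels.

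**Lemma 2.** The relation $\sqsubseteq_F$ is a well-quasi-order on shallow pairs. Hence, within any set of shallow pairs, every increasing chain of upward-closed subsets stabilises.

*Proof.* Label each row or fact with its relation name, its constants and their positions, and its multiplicity. Label each element with its type, and with itself if it belongs to $F$. Subdivide each edge by a vertex labelled with the set of positions at which the element occurs. Order multiplicities as usual, and all other label components by equality.

The resulting graphs have no simple path with more than $2d+1$ vertices, so Ding's theorem applies. An embedding between two of them restricts to a type-preserving injection on elements, which extends to a renaming that fixes $F$. The position labels ensure that this renaming witnesses $\sqsubseteq_F$. ∎

**Small sub-catalogs.** In a shallow catalog, the least sub-catalog in which a given key is available has at most $(a+1)^d$ rows, where $a$ is the largest arity. Indeed, each of its rows is reached by a shortest chain of foreign keys, and such a chain is a simple path.

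**Definability.** A statement about $C$ is effectively first-order if it quantifies only over snapshots of bounded size and action sequences of bounded length. Such objects have finitely many shapes, and each shape is described by a tuple of elements. On a snapshot of known shape, a universal part is a finite conjunction. Shallowness is also first-order, since it excludes paths of one fixed length.

**Lemma 3.** It is decidable whether a first-order sentence holds in some shallow catalog.

*Proof.* Given $w$, it is decidable whether a sentence has a finite model of treewidth at most $w$ [18]. The graph of a shallow catalog has a depth-first forest with at most $d$ levels, so its treewidth is less than $d$. In every bag, replace each row by its elements and add all constants. This bounds the treewidth of the catalog as a relational structure.

A sentence of quantifier rank $q$ cannot distinguish infinitely many unused elements of a type from at least $q$ of them. Being a shallow catalog with that many unused elements of each infinite type is first-order. The claim follows. ∎

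*Proof of Proposition 1.* Orient each edge from a key to its row, and from a case identifier to its case fact. Orient all other edges from a row or fact to its element. By tree-likeness, the result is acyclic with out-degree at most one, and directed paths have at most $2t+1$ vertices. Every simple path consists of two directed paths with a common last vertex. ∎

## B Teams and Cancellation

An *$m$-team* over $C$ is a nonempty snapshot that drains in at most $m$ steps. By (S4), it has at most $m$ facts. A snapshot is *$m$-balanced* if it is a sum of $m$-teams, possibly the empty sum. By (S2), an $m$-balanced snapshot drains, one team after another.

**Lemma 4.** There is a number $m^*$ such that, for every shallow pair $(C,M)$ in which $M$ is nonempty and drains, $M$ contains an $m^*$-team over $C$.

*Proof.* The shallow pairs whose snapshot contains an $m$-team form an upward-closed set, which grows with $m$. By Lemma 2, this chain stabilises at some $m^*$. A nonempty snapshot that drains is itself an $m$-team for some $m$. ∎

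This proof does not compute $m^*$. We use it only to show that our algorithm terminates.

**Lemma 5 (Cancellation).** Let $C$ be $k$-good.

1. If $A+B\in\mathit{Reach}_k(C)$ and $A$ drains, then $A$ and $B$ both belong to $\mathit{Reach}_k(C)$.
2. Every snapshot in $\mathit{Reach}_k(C)$ is $m^*$-balanced.

*Proof.* By (S2), draining $A$ leads from $A+B$ to $B$ without creations, so $B\in\mathit{Reach}_k(C)$. Since $C$ is $k$-good, $B$ drains. Draining $B$ leads from $A+B$ to $A$, which proves (1).

For (2), a nonempty $M\in\mathit{Reach}_k(C)$ equals $T+B$ for an $m^*$-team $T$, by Lemma 4. By (1), $B\in\mathit{Reach}_k(C)$, and we conclude by induction on the size. ∎

## C Backward Search over Teams

An *$m$-run* over $C$ is a sequence of $m$-balanced snapshots in which any two consecutive members $M,N$ form

- a *cut*, meaning that $N\le M$; or
- a *move*, meaning that $N\le\alpha(M)$ for an action $\alpha$ enabled at $M$.

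Its *length* is its number of moves. It is *shallow* if $(C,M)$ is shallow for every member $M$. In a move, $\alpha(M)$ itself need not be balanced.

By (S4), an $m$-run from $\emptyset$ of length at most $n$ has only snapshots of size at most $n$. Consecutive cuts can be merged, so statements about the last snapshots of such runs are first-order.

**Lemma 6.** If $C$ is $k$-good, then every $m$-run from $\emptyset$ of length $j\le k$ ends in $\mathit{Reach}_j(C)$.

*Proof.* We use induction along the run. The catalog is $j$-good for every $j\le k$, and each action creates at most one case. Balanced snapshots drain, so Lemma 5(1) justifies passing to a balanced sub-multiset. ∎

The next lemma makes no soundness assumption.

**Lemma 7.** From $m$ and $s$, one can compute a number $n(m,s)$ with the following property. Let $C$ be any catalog and $|S|\le s$. If a shallow $m$-run over $C$ leads from $\emptyset$ to $S$, then some $m$-run over $C$ of length at most $n(m,s)$ does.

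*Proof.* Up to renaming, there are finitely many multisets of at most $s$ facts. It therefore suffices to treat one $S$ and take the maximum. Let $F$ be the set of elements of $S$. Let $\mathcal K$ be the set of shallow pairs $(C,M)$ with $M$ $m$-balanced over $C$, and let $\uparrow$ denote upward closure in $\mathcal K$ under $\sqsubseteq_F$. Define
$$
\begin{aligned}
U_0&=\{(C,M)\in\mathcal K: S\le M\},\\
V_j&=\{(C,M)\in\mathcal K:\text{some move leads from }M\text{ to an }N\text{ with }(C,N)\in U_j\},\\
U_{j+1}&=U_j\cup{\uparrow}V_j.
\end{aligned}
$$
Each $U_j$ is upward closed. By Lemma 2, $U_{n+1}=U_n$ for some $n$, and the chain is constant from then on.

*The number $n$ has the required property.* We first show that, for $(C,M)\in U_j$, an $m$-run over $C$ of length at most $j$ leads from $M$ to a snapshot containing $S$. This is clear for $j=0$. Now let $(C,M)$ lie above $(C_0,M_0)\in V_j$ through a renaming $\pi$. By induction, there is such a run of length at most $j+1$ from $M_0$ over $C_0$. Apply $\pi$, which fixes $S$. Then enlarge the catalog to $C$ and prefix the cut from $M$ to $\pi M_0$.

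Next, suppose that a shallow $m$-run leads from $\emptyset$ to $S$. Reading it backwards shows that all its pairs belong to $U_n$. So an $m$-run of length at most $n$ leads from $\emptyset$ to a snapshot containing $S$. Since $S$ is $m$-balanced, a final cut reaches $S$.

*The number $n$ is computable.* Let the size of $(C,M)$ be $|C|+|M|$. We compute numbers $b_j$ such that every member of $U_j$ lies above a member of size at most $b_j$.

For $(C,M)\in U_0$, keep at most $s$ teams of $M$ that cover $S$. Keep the least sub-catalog that makes available their elements and those of a drain of at most $m$ steps for each. This pair is in $U_0$, and its size is computably bounded.

Now let $(C,M)\in V_j$, witnessed by $\alpha$ and $N$. After renaming, there is $(C_0,N_0)\in U_j$ of size at most $b_j$ with $C_0\subseteq C$ and $N_0\le N$. Split $M$ into teams, and let $A$ be the sum of at most $r$ of them that cover $L_\alpha$. If $T_1,\dots,T_p$ are the others, then (S1) gives
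$$\alpha(M)=\alpha(A)+g_\alpha(T_1)+\dots+g_\alpha(T_p).$$
Adding at most $b_j$ of the $T_i$ to $A$ thus yields a snapshot $M_1$ with $N_0\le\alpha(M_1)$.

Let $C_1$ be the least sub-catalog of $C$ that contains $C_0$ and makes available the elements of $M_1$, of $\alpha$, and of a drain of at most $m$ steps for each chosen team. By (S3), $(C_1,M_1)\in\mathcal K$. The pair $(C_1,N_0)$ is shallow because it lies below $(C,N)$. It also lies above $(C_0,N_0)$, so it belongs to $U_j$. Hence $(C_1,M_1)\in V_j$, and its size is computably bounded. This gives $b_{j+1}$.

Up to renamings that fix $F$, there are finitely many pairs of each size. Each pair has finitely many actions, up to renamings that fix $F$ and its own elements. Membership in $\mathcal K$ and the relation $\sqsubseteq_F$ are therefore decidable, and we can compute a finite basis of each $U_j$ by enumeration. Comparing bases detects $U_{n+1}=U_n$. ∎

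## D Proofs of the Decidability Results

We define sentences $\Phi_m$ that certify goodness and sentences $\Theta_\ell$ that refute it. We then show that, for a large enough index, every shallow catalog satisfies one of the two.

### D.1 Certifying Goodness

Put $n_m=n(m,(r+d+1)m)$. Let $\Phi_m$ state that $C$ is shallow and satisfies the following.

> Suppose that an $m$-run of length at most $n_m$ leads from $\emptyset$ to $A+B$, where $A$ and $B$ are $m$-balanced. Suppose that $\alpha$ is enabled at $A+B$ and $L_\alpha\le A$. Then $\alpha(A)$ and $g_\alpha(B)$ are $m$-balanced, and $(C,\alpha(A+B))$ is shallow.

This is a computable first-order sentence.

**Lemma 8.**

1. If $C\models\Phi_m$, then $C$ is good and every reachable snapshot is $m$-balanced.
2. If $m\ge m^*$ and $C$ is $(n_m+1)$-good, then $C\models\Phi_m$.

*Proof.* (1) We show by induction that every run is a shallow $m$-run. This holds for the run with no steps, because $C$ is shallow. Suppose it holds for a run ending in $M$, and let $\alpha$ be enabled at $M$. Write $M=A+T_1+\dots+T_p$, where $A$ is a sum of at most $r$ teams that cover $L_\alpha$, and each $T_i$ is a team.

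Let $B$ be a sum of at most $d+1$ of the $T_i$. A cut extends the run to $A+B$, which has at most $(r+d+1)m$ facts. By Lemma 7, an $m$-run of length at most $n_m$ also reaches $A+B$. By (S1), $\alpha$ is enabled there, so $\Phi_m$ applies to $A$, $B$ and $\alpha$.

Taking $B=\emptyset$ and $B=T_i$ shows that $\alpha(A)$ and every $g_\alpha(T_i)$ are $m$-balanced. Hence so is their sum $\alpha(M)$.

A simple path with $d+1$ vertices in the graph of $(C,\alpha(M))$ uses at most $d+1$ facts. It would therefore occur in the graph of $(C,\alpha(A+B))$ for one of the sums $B$, which $\Phi_m$ excludes. This completes the induction. Since balanced snapshots drain, $C$ is good.

(2) The catalog is shallow because $\emptyset$ is reachable. Put $n=n_m$, and take $A$, $B$ and $\alpha$ as in $\Phi_m$. Lemma 6 gives $A+B\in\mathit{Reach}_n(C)$, and cancellation gives $A\in\mathit{Reach}_n(C)$. By (S1), both $\alpha(A)$ and $\alpha(A)+g_\alpha(B)$ belong to $\mathit{Reach}_{n+1}(C)$. In particular, the first drains and the second forms a shallow pair with $C$.

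Cancelling again gives $g_\alpha(B)\in\mathit{Reach}_{n+1}(C)$. By Lemma 5(2), $\alpha(A)$ and $g_\alpha(B)$ are $m^*$-balanced, and hence $m$-balanced. ∎

### D.2 Refuting Goodness

A snapshot is *archive-free* if it contains no archival tuple. A *reduced step* between archive-free snapshots executes a plain rule and then lets any new archival tuple expire. Plain rules do not read archival tuples. So a snapshot drains if and only if reduced steps lead from its archive-free part to $\emptyset$.

Let $\Theta_\ell$ state that the snapshots reachable in at most $\ell$ steps include one of the following witnesses.

- **(W1)** A snapshot $M$ such that $(C,M)$ is not shallow.
- **(W2)** Two snapshots $A$ and $A+J$, where $J$ is nonempty and consists of non-archival repository tuples.
- **(W3)** An archive-free snapshot $M$ such that the set reached from $M$ by at most $\ell$ reduced steps is closed under reduced steps and does not contain $\emptyset$.

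This is a computable first-order sentence, and $\Theta_\ell$ implies $\Theta_{\ell+1}$.

**Lemma 9.**

1. If $C\models\Theta_\ell$, then $C$ is not $\ell$-good.
2. There is a number $\ell^*$ such that every shallow catalog that is not good satisfies $\Theta_{\ell^*}$.

*Proof.* (1) This is immediate for (W1) and (W3). For (W2), if $C$ were $\ell$-good, then $A$ would drain, and cancellation would give $J\in\mathit{Reach}_\ell(C)$. But $J$ is nonempty and enables no plain step.

(2) The shallow catalogs with a witness (W1) or (W2) within $\ell$ steps form an upward-closed set, which grows with $\ell$. By Lemma 2, one value of $\ell$ serves all shallow catalogs that have such a witness at any distance. It remains to treat the class $\mathcal W$ of catalogs that have none. Over these catalogs, every reachable pair is shallow. Put $k=n_{m^*}+1$.

*Sizes are uniformly bounded.* We claim that some number $b$ bounds the size of all reachable archive-free snapshots with at most $k$ case facts, over all catalogs in $\mathcal W$. Otherwise there is an infinite sequence of such pairs $(C_i,M_i)$ with the same number of case facts and strictly increasing $|M_i|$. Lemma 2 gives $i<j$ and a renaming $\pi$ with $\pi C_i\subseteq C_j$ and $\pi M_i\le M_j$. By (S3), $\pi M_i$ is reachable over $C_j$. Then $\pi M_i$ and $M_j$ form a witness (W2), a contradiction.

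*Distances are uniformly bounded.* Fix a multiset $M$ of at most $b$ facts, and let $F$ be its set of elements. The shallow catalogs over which $M$ is reachable within $\ell$ steps form an upward-closed set under $\sqsubseteq_F$. Next fix $s\le b$, and consider the shallow pairs $(C,N)$ with $|N|=s$. Those in which $M$ is a snapshot over $C$ that reaches $N$ within $\ell$ reduced steps also form an upward-closed set. This is because an embedding between snapshots of equal size is onto.

All these sets grow with $\ell$, so they stabilise. There are finitely many choices of $s$, and finitely many of $M$ up to renaming. One value $\ell_0$ therefore serves them all.

Now let $C\in\mathcal W$ not be good. By Lemma 8 it is not $k$-good, so some $M\in\mathit{Reach}_k(C)$ does not drain. After expiries, we may assume that $M$ is archive-free. The snapshot $M$ and all its descendants under reduced steps are reachable and have at most $k$ case facts, so they have size at most $b$. Hence $M$ is reachable within $\ell_0$ steps, and each descendant is reached from $M$ within $\ell_0$ reduced steps. None of them is $\emptyset$, so $M$ is a witness (W3). ∎

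### D.3 The Algorithm

*Proof of Theorem 1.* For $m=1,2,\dots$, use Lemma 3 to test whether every shallow catalog satisfies $\Phi_m\lor\Theta_m$. The test succeeds once $m\ge\max(m^*,\ell^*)$. Indeed, good catalogs then satisfy $\Phi_m$ by Lemma 8(2), and the other shallow catalogs satisfy $\Theta_m$ by Lemma 9(2).

At the first success, output $\Phi=\Phi_m$ and $K=m$. A good catalog is $K$-good. A $K$-good catalog is shallow and falsifies $\Theta_m$ by Lemma 9(1), so it satisfies $\Phi$. A catalog that satisfies $\Phi$ is good by Lemma 8(1). ∎

*Proof of Theorem 2.* Let $m$ be the number just computed, and let $j$ be the number of fact atoms of $\varphi$ outside its universal part. Let $\Psi$ state that an $m$-run of length at most $n(m,jm)$ leads from $\emptyset$ to a snapshot satisfying $\varphi$.

Let $C$ be good. If $C\models\Psi$, then $\varphi$ is reachable by Lemma 6. Conversely, take a run to a snapshot $M$ satisfying $\varphi$. Since $C\models\Phi_m$, it is a shallow $m$-run. Cut $M$ to a sum $S$ of at most $j$ teams that contains the matched facts. The universal part remains true, so $S$ satisfies $\varphi$. As $|S|\le jm$, Lemma 7 gives $C\models\Psi$. ∎

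*Proof of Corollary 1.* Apply Lemma 3 to $\Gamma\land\neg\Phi$, to $\Gamma\land\Phi$, and to $\Gamma\land\Phi\land\Psi$. For tree-like schemas, take $d$ from Proposition 1. ∎

## E Proofs of the Lower Bounds

We describe cases by finite control graphs. Such a graph becomes a block-structured diagram as follows. A loop surrounds a deferred choice with one branch per edge, and a gateway skips the branch unless a program counter matches. A task that may block is placed in a subprocess with an interrupting timer, so choosing it never commits the case. A conditional update is followed by a task that sets the program counter. All the added rules are plain.

For Theorem 3, we reduce from the halting problem for two-counter machines started with zero counters [19]. Except in item 2, a new case chooses to be a *helper*, which lends one tuple, or a *leader*, which simulates the machine.

To *turn* one tuple into another, a leader deletes the first and then inserts the second. The insertion never blocks. A simulating leader may *quit* at any point, except between these two operations and in the halting state. In each item we show that the DAB is sound if and only if the machine does not halt.

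*Proof of Theorem 3(1).* A helper with identifier $h$ inserts $\mathit{Cell}(h,\mathtt{free},\mathtt{undef})$. Later it deletes the cell whose first component is $h$, whatever its contents, and ends.

A leader stores counter $i$ as a list whose head is in a variable $x_i$.

- An increment turns a free cell of some $h$ into $\mathit{Cell}(h,\mathtt{used},x_i)$ and sets $x_i:=h$.
- A decrement turns $\mathit{Cell}(x_i,\mathtt{used},y)$ into $\mathit{Cell}(x_i,\mathtt{spent},\mathtt{undef})$ and sets $x_i:=y$.
- The zero test is $x_i=\mathtt{undef}$.

To quit, the leader simply ends.

Each free cell is taken at most once, so the lists are disjoint and the simulation is exact. A departing helper can block a leader, but cannot cause a wrong move. If the machine halts, a leader with enough helpers reaches the halting state and can never end. Otherwise, from any reachable snapshot, all leaders can finish their pending insertions and quit. All helpers can then delete their cells. ∎

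*Proof of Theorem 3(2).* Every case simulates the machine, storing counter $i$ as copies of $R(\mathbf{self},i)$. The zero test is $\neg R(\mathbf{self},i)$. To quit, the case deletes its tuples one at a time and ends under the guard $\neg\exists i\,R(\mathbf{self},i)$. The DAB is sound exactly when the halting state is unreachable.

If quitting is also allowed in the halting state, the DAB is always sound, and reachability of that state remains undecidable. ∎

*Proof of Theorem 3(3).* We use a weak simulation with a budget, as in [8]. Here, however, updates cannot remove tuples or affect the control state of other cases.

There is one unary relation, with values $\mathtt{fuel}$, $c_1$, $c_2$, $\mathtt{trash}$, $\mathtt{new}$, $\mathtt{mark}$ and $\mathtt{alarm}$. Let $U$ be the conditional update
$$\mathtt{new}\mapsto\mathtt{mark},\qquad \mathtt{mark}\mapsto\mathtt{alarm},\qquad c_1,c_2,\mathtt{trash}\mapsto\mathtt{fuel}.$$
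A helper inserts a $\mathtt{fuel}$, later deletes one, and ends. A leader inserts $\mathtt{new}$, executes $U$, and starts simulating.

- An increment turns $\mathtt{fuel}$ into $c_i$, and a decrement does the reverse.
- The zero branch rewrites all $c_i$ to $\mathtt{trash}$, without any test.
- To quit, the leader deletes one $\mathtt{mark}$ or $\mathtt{alarm}$, executes $U$ again, and ends.
- In the halting state, it may quit after reading a $\mathtt{trash}$ or an $\mathtt{alarm}$.

If the machine halts, one leader with enough helpers reaches the halting state without producing $\mathtt{trash}$ or $\mathtt{alarm}$. Without new cases it can never end.

Suppose that the machine does not halt. The total number of $\mathtt{new}$, $\mathtt{mark}$ and $\mathtt{alarm}$ tuples equals the number of leaders between their initial insertion and their final deletion. Each $\mathtt{new}$ tuple was inserted by a leader that has not yet executed $U$. So the deletion in the quitting sequence never blocks.

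From a reachable snapshot, make all undecided cases helpers, and let every leader outside the halting state proceed until it has ended or halted. Assume that some leaders remain, all halted, and that there is no $\mathtt{trash}$ or $\mathtt{alarm}$. Then there is exactly one $\mathtt{mark}$ for each remaining leader.

Consider the last execution of $U$. Every leader has by now executed $U$, so a $\mathtt{new}$ tuple present at that moment can only belong to the executing leader. Thus at most one $\mathtt{mark}$ exists, and only if this was that leader's first $U$. It follows that this leader is the only one remaining, and that all others had already executed their second $U$.

From that moment, the counters started at zero and were changed by this leader alone. There is no $\mathtt{trash}$, so all its zero branches were correct. The machine therefore halts, a contradiction.

Hence some remaining leader can always quit, and we repeat until none is left. All counter and $\mathtt{trash}$ tuples have then become $\mathtt{fuel}$, one for each waiting helper. So the helpers can finish. ∎

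*Proof of Theorem 3(4).* We replace zero tests by the abandonment of names, as in [12]. The designated tuple is called $\mathit{Flag}$, contains only a constant, and is never deleted.

A helper $h$ inserts $R(h,\mathtt{free})$. It ends after deleting one $R$-tuple, which must be free unless $\mathit{Flag}$ is present.

A leader *takes a name* for counter $i$ by turning some $R(h,\mathtt{free})$ into $R(h,\mathtt{name})$ and setting $x_i:=h$. It first takes a name for each counter.

- An increment turns a free tuple into $R(x_i,\mathtt{unit})$.
- A decrement turns $R(x_i,\mathtt{unit})$ into $R(\mathtt{undef},\mathtt{spent})$.
- The zero branch turns $R(x_i,\mathtt{name})$ into $R(x_i,\mathtt{old})$ and takes a new name.
- To quit, the leader inserts $\mathit{Flag}$ and ends.
- In the halting state, it may quit if $\mathit{Flag}$ is present or $R(y,\mathtt{old})\land R(y,\mathtt{unit})$ holds for some $y$.

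No two leaders share a name, and every fact other than a leader's contains at most one non-constant element. So the depth is at most $5$.

If the machine halts, one leader simulating correctly gets stuck in the halting state. Suppose that it does not halt. From a reachable snapshot, make all undecided cases helpers and complete all pending insertions. There is then one $R$-tuple for each waiting helper.

If there has never been a leader, all these tuples are free and the helpers finish. If there has been one and $\mathit{Flag}$ is absent, then a leader is still running and no helper has removed a non-free tuple. If that leader is halted, it took a wrong zero branch, whose $\mathtt{old}$ and $\mathtt{unit}$ tuples are still present. So it can quit in either case. Once $\mathit{Flag}$ is present, all leaders can quit and all helpers can finish. ∎

*Proof of Theorem 4.* Control-state reachability is Ackermann-hard for nondeterministic counter machines with increments, decrements and resets, where the number of counters is part of the input [20].

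Use the helpers from the proof of Theorem 3(1). A leader keeps a name $x_i$ for each counter. Initially and at each reset, it obtains a new name $h$ by turning the free cell of $h$ into a spent one. An increment turns the free cell of some $h$ into $\mathit{Cell}(h,\mathtt{used},x_i)$. A decrement turns some $\mathit{Cell}(h,\mathtt{used},x_i)$ into $\mathit{Cell}(h,\mathtt{spent},\mathtt{undef})$. The leader cannot quit in the target state.

Departing helpers only lower counters, which never helps such a machine to reach a control state. So, as before, the DAB is sound exactly when the target is unreachable.

To bound the depth, remove the leaders' facts from the graph. In each remaining component, a simple path has at most seven vertices: a name, with a cell, an identifier and a helper's fact on each side. Each component is adjacent to at most one leader's fact, because each free cell is taken once. Hence the depth is at most $15$. ∎
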